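# Globally Optimal Activation Steering: The Exact Convergence Threshold of COAST and the Optimal Rate Beyond It

Claude

*Autonomous unpublished manuscript*

## Abstract

COAST steers a language model by minimizing a quadratic collateral damage over unit activations with a prescribed alignment to a target direction. Its main theorem asserts that the Riemannian gradient flow from the Slerp point always reaches the global minimizer. We show that this is false in general and determine exactly how much anisotropy it tolerates. The assertion holds for all collateral matrices of condition number at most $\kappa$ if and only if $\kappa$ does not exceed an explicit function of the initial and target alignments. We then show that a feasible, monotone Krylov extension of COAST converges globally for every collateral matrix. For matrices of trace one, which include all second moments of unit vectors, its expected excess damage after $T$ matrix–vector products is $O(\log^2T/T^3)$, regardless of dimension and spectral gaps. A matching lower bound, including the logarithm, holds for all adaptive randomized algorithms.

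## 1 Introduction

Activation steering changes the behavior of a language model by editing its hidden states at inference time. An edit that raises the alignment with one feature also disturbs other features. Nguyen et al. (2026) measure this *collateral damage* by a positive semidefinite matrix $\Sigma$ and minimize it among norm-preserving edits. Their method, COAST, starts from spherical linear interpolation (Slerp) and descends along geodesics. Their Theorem 1 states that the associated gradient flow converges to the global minimizer for every $\Sigma\succeq0$.

Two questions remain. The first is *when* this conclusion holds: Section 3.2 gives a three-dimensional instance in which the flow stays at positive damage although zero damage is feasible. The second is *how fast* the global optimum can be reached, since their finite-horizon bound concerns only the gradient norm.

In this paper we answer both questions sharply. Let $\gamma$ and $\alpha$ be the alignments before and after steering. Put $s=\sqrt{1-\gamma^2}$ and $r=\sqrt{1-\alpha^2}$, and let $\ell$ be the distance from the activation to its Slerp point. We prove that COAST is globally convergent up to, and not beyond, the condition number

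$$
\kappa^*=\frac{\ell+r+s}{\ell+r-s}.\tag{1}
$$

The positive result also covers the discrete algorithm. Above the threshold, the flow fails on an open set of matrices.

We then remove the restriction on $\Sigma$ by minimizing over a Krylov subspace that contains the COAST iterates. General trust-region theory gives such methods an excess damage of $O(r^2\|\Sigma\|\log^2p/T^2)$ after $T$ products in dimension $p$ (Carmon & Duchi, 2018; 2020). We replace $\|\Sigma\|$ in this bound by an eigenvalue of index proportional to $T$. We also show that the best possible dimension-free rate in terms of the trace is

$$
\Theta\!\left(r^2\operatorname{tr}\Sigma\;\frac{\log^2T}{T^3}\right).
$$

The trace is the natural scale here because COAST builds $\Sigma$ as a second moment of unit vectors. The lower bound hides a zero-damage direction in the kernel of an inverse Wishart matrix and computes its posterior exactly under arbitrary adaptive queries.

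## 2 Related Work

**Geometry-aware steering.** The objective, the feasible set and the geodesic iteration are due to Nguyen et al. (2026). Wang et al. (2026) and Entesari et al. (2026) derive quadratic steering costs from Fisher information. Our results apply to any positive semidefinite cost on the COAST feasible set.

**Quadratics on a sphere.** The steering problem reduces to a boundary trust-region subproblem, whose global and local minimizers are described by Moré & Sorensen (1983) and Martínez (1994). Gradient methods preserve certain signs in the eigenbasis. Beck & Vaisbourd (2018), Carmon & Duchi (2020) and Mor et al. (2020) use this to prove global convergence from suitably chosen starting points. We use the same observation, but the Slerp point need not have the signs that those arguments require.

**Krylov methods and spectral decay.** Krylov solvers for trust-region problems go back to Gould et al. (1999). Carmon & Duchi (2018; 2020) add a random starting vector and prove the gap-free rate quoted above. Our algorithm adapts their construction, and our upper bound follows their comparison-vector strategy. It also uses the random-start analysis of Kuczyński & Woźniakowski (1992) and the classical device of placing polynomial roots at outlying eigenvalues (Axelsson & Lindskog, 1986). For strongly convex quadratics with bounded trace, Liu et al. (2023) obtain the query exponent $1/3$ and show that it is optimal up to logarithmic factors. The same exponent occurs in low-rank approximation (Bakshi et al., 2022; Bakshi & Narayanan, 2023). We treat global minimization on a sphere and leave no logarithmic gap.

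**Query lower bounds.** Simchowitz et al. (2018) bound the growth of an algorithm's overlap with a planted vector. Braverman et al. (2020) use the fact that a Wishart matrix leaves a Wishart remainder after each query, and Zhang et al. (2026) hide a subspace in the kernel of a singular Wishart matrix. We build on these ideas. The additional ingredient is an exact analysis of queries to the *inverse* ensemble, whose spectrum has the decay needed under a trace bound.

## 3 COAST and Its Krylov Extension

### 3.1 The steering problem

Let $p\ge3$. We are given a unit activation $h\in\mathbb R^p$, a unit target direction $d$, a budget $\alpha\in(-1,1)$ and a matrix $\Sigma\succeq0$. The problem is

$$
J^*=\min_{x\in\mathcal M}J(x),\qquad J(x)=(x-h)^\top\Sigma(x-h),\qquad \mathcal M=\{x:\|x\|=1,\ d^\top x=\alpha\}.
$$

Write $\gamma=d^\top h$. We assume $|\gamma|<1$, so that Slerp is defined. We also assume $\alpha\ne\gamma$, since otherwise $h$ itself is optimal. Set

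$$
\Pi=I-dd^\top,\quad r=\sqrt{1-\alpha^2},\quad s=\sqrt{1-\gamma^2},\quad e=\Pi h/s,\quad \beta=\alpha-\gamma .
$$

The Slerp point is $x_0=\alpha d+re$. Its distance $\ell$ from $h$ satisfies $\ell^2=(r-s)^2+\beta^2$, so $\ell>|r-s|$.

**Reduction to a sphere.** Feasible points have the form $x=\alpha d+u$ with $u\in d^\perp$ and $\|u\|=r$. Then $x-h=u-se+\beta d$. Let $A$ be $\Pi\Sigma\Pi$ regarded as an operator on $d^\perp$, with eigenvalues $\lambda_1\le\dots\le\lambda_{p-1}$. Put $a=\Pi\Sigma d$ and $b=sAe-\beta a$. For every $u\in d^\perp$,

$$
\Pi\Sigma(u-se+\beta d)=Au-b.\tag{2}
$$

Thus $J=u^\top Au-2b^\top u+\text{const}$, and

$$
\operatorname{grad}J=2\big(Au-b-\nu(u)u\big),\qquad \nu(u)=u^\top(Au-b)/r^2 .
$$

A critical point $\bar u$ with multiplier $\nu=\nu(\bar u)$ satisfies $(A-\nu I)\bar u=b$. Expanding the square gives, for every feasible $u$,

$$
J(\alpha d+u)-J(\alpha d+\bar u)=(u-\bar u)^\top(A-\nu I)(u-\bar u).\tag{3}
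$$

Scalar multiples of the vectors $u-\bar u$ are dense in $d^\perp$. This gives the classical criterion that $\bar u$ is a global minimizer if and only if $\nu\le\lambda_1$.

### 3.2 COAST can miss a zero-damage solution

The *COAST flow* is $\dot x=-\operatorname{grad}J(x)$ with $x(0)=x_0$. The *COAST iteration* with step $\eta$ starts at $u_0=re$ and sets

$$
u_{t+1}=u_t\cos\tau_t+r\frac{\xi_t}{\|\xi_t\|}\sin\tau_t,\qquad \xi_t=-\operatorname{grad}J(\alpha d+u_t),\quad \tau_t=\eta\|\xi_t\|/r .\tag{4}
$$

It stays in place if $\xi_t=0$.

**Example.** Take $d=(1,0,0)$, $h=(4/5,3/5,0)$, $\alpha=0$ and

$$
\Sigma=\begin{pmatrix}4&-2&0\\-2&1&0\\0&0&3\end{pmatrix}\succeq0 .
$$

At a feasible point $(0,y,z)$, the damage is $(1+y)^2+3z^2=4+2y-2y^2$. The Slerp point $(0,1,0)$ is therefore a strict local minimizer with damage $4$. The point $(0,-1,0)$ has damage $0$.

This contradicts Theorem 1 of Nguyen et al. (2026). Their proof diagonalizes $\Sigma$ on all of $\mathbb R^p$ and drops the constraint $d^\top u=0$. When the constraint is kept, the term $-\beta a$ can give $b$ and $e$ opposite signs along the lowest eigenvector of $A$.

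### 3.3 Krylov COAST

**Algorithm 1 (Krylov COAST).**

1. Compute $a=\Pi\Sigma d$ and draw a standard Gaussian vector $g\in d^\perp$.
2. Start at the Slerp point $x_0$.
3. For $t=1,2,\dots$, let $x_t$ minimize $J$ over $\mathcal M\cap(\alpha d+\mathcal K_t)$, where
$$
\mathcal K_t=\operatorname{span}\{A^ie,\ A^ia,\ A^ig:\ 0\le i\le t\}.
$$

All iterates are feasible, and their damage is nonincreasing. By induction, the $t$-th iterate of (4) lies in $\mathcal K_t$. Hence $x_t$ is at least as good as that iterate for any choice of step sizes.

**Cost.** Computing $x_t$ takes at most $3t+4$ products with $\Sigma$. Only $t+1$ of them involve $h$, and the others can be computed once per layer. Step 3 is a trust-region problem of dimension at most $3t+3$, which can be solved by diagonalization and the secular equation. As usual in the matrix–vector model, we assume exact arithmetic and count only products with $\Sigma$.

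## 4 Theoretical Analysis

We first identify the regime in which COAST itself is globally convergent. We then give an unconditional guarantee for Algorithm 1 and show that its rate is optimal.

**Theorem 1 (Exact threshold for global convergence).** *Fix $h,d,\alpha$ as in Section 3.1, and let $\kappa^*$ be given by (1).*

*(a) If $\Sigma\succ0$ has condition number at most $\kappa^*$, then $J$ has a unique minimizer on $\mathcal M$. The COAST flow converges to it, and so does the COAST iteration for every $0<\eta\le r/(8\|\Sigma\|)$.*

*(b) Let $\kappa>\kappa^*$. There is a matrix of condition number $\kappa$ for which $x_0$ is a nonoptimal critical point. There is also a nonempty open set of positive definite matrices, all of condition number below $\kappa$, for which the flow converges to a strict local minimizer that is not global.*

The proof is in Appendix A.1. Since $\kappa^*>1+s/\ell$, sufficiently small edits of a given activation are safe for any fixed $\Sigma\succ0$. Moderate edits allow little anisotropy: moving the alignment from $0.1$ to $-0.1$ gives $\kappa^*\approx10.95$.

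For the next result, let $\sigma_1\ge\dots\ge\sigma_p$ be the eigenvalues of $\Sigma$. Write $\|\Sigma\|_q=(\sum_i\sigma_i^q)^{1/q}$, so that $\|\Sigma\|_1=\operatorname{tr}\Sigma$.

**Theorem 2 (Global convergence for every collateral matrix).** *Let $\Sigma\succeq0$ and $1\le k\le p-1$. There is a nonnegative random variable $\varepsilon_k$, determined by $\Sigma,d,g$, such that Algorithm 1 satisfies*

$$
J(x_{2k})-J^*\le r^2\varepsilon_k
$$

*simultaneously for all $h$ and $\alpha$. Moreover,*

$$
\mathbb E\,\varepsilon_k\le\frac{35\,(\sigma_{k+1}-\sigma_p)\log^2p}{k^2},\tag{5}
$$

$$
\mathbb E\,\varepsilon_k\le\frac{26\,(1+q^2\log^2k)\,\|\Sigma\|_q}{k^{2+1/q}}\qquad\text{for every }q\in[1,\infty).\tag{6}
$$

*In particular, $x_t$ is almost surely a global minimizer for all $t\ge2(p-1)$.*

The proof is in Appendix A.2. The algorithm needs no step size and no knowledge of the spectrum or of $q$. Bound (5) has $\sigma_{k+1}$ where the gap-free bound of Carmon and Duchi has the largest eigenvalue.

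**Theorem 3 (Matching lower bound).** *There are absolute constants $c,T_0>0$ with the following property. Let $T\ge\max\{T_0,s^2/\beta^2\}$, let $p=\lceil48T^2/\log T\rceil+2$, and let $q\in[1,\infty)$. Consider any randomized algorithm that knows $h,d,\alpha$, makes at most $T$ adaptive products with $\Sigma$, and returns $\hat x\in\mathcal M$. There is a matrix $\Sigma\succeq0$ with $\|\Sigma\|_q\le1$ and $J^*=0$ such that*

$$
\Pr\left[J(\hat x)\ge c\,r^2\,\frac{\log^2T}{T^{2+1/q}}\right]\ge\frac12 .
$$

The proof is in Appendix A.3. Taking $k=\lfloor(T-4)/6\rfloor$ in Theorem 2, or $k=p-1$ if that is smaller, gives the following.

**Corollary 1 (Optimal rate of global steering).** *Fix distinct $\alpha,\gamma\in(-1,1)$ and $q\in[1,\infty)$. Over all dimensions and all $\Sigma\succeq0$ with $\|\Sigma\|_q\le1$, the minimax expected excess damage after $T$ products is $\Theta_q(r^2\log^2T/T^{2+1/q})$ as $T\to\infty$. Algorithm 1 attains this rate for every $q$.*

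**Remark 1 (Randomness is necessary).** For $T\ge s^2/\beta^2$, no deterministic algorithm guarantees excess damage below $r^2/(2T+3)$ on matrices of trace at most one. This follows from a standard resisting-oracle argument. Let $p=T+4$ and $\omega=e+(s/\beta)d$, and let $P$ project onto $\{d,e\}^\perp$. Run the algorithm on $(P+\omega\omega^\top)/(2T+3)$. Some unit vector $v\in\{d,e\}^\perp$ is orthogonal to all queries and to the output. Subtracting $vv^\top/(2T+3)$ changes no answer. For the new matrix, $J^*=0$ and the output has damage $r^2/(2T+3)$.

## 5 Conclusions

Geodesic descent from the Slerp point is guaranteed to minimize collateral damage exactly up to the condition number $\kappa^*$. Krylov COAST needs no such restriction, uses one activation-dependent product per iteration, and attains the optimal dimension-free rate. These are worst-case results about the optimization problem. We report no language-model experiments, and the counterexamples do not contradict the empirical findings of Nguyen et al.

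## Impact Statement

This work is theoretical. It clarifies which guarantees can be claimed for a steering method. Such methods can be used both to strengthen and to bypass a model's safety behavior.

## A Technical Proofs

### A.1 Proof of Theorem 1 (Exact Threshold for Global Convergence)

In this subsection, a subscript $i$ denotes a coordinate in an orthonormal eigenbasis of $A$.

#### A.1.1 Signs along the trajectory

**Lemma 1.** *Consider the COAST flow, or the iteration with $0<\eta\le r/(8\|\Sigma\|)$. Every accumulation point $\bar u$ is critical. If $\nu$ is its multiplier, then $b_ie_i\le0$ whenever $\lambda_i\le\nu$.*

*Proof.* Accumulation points of a smooth gradient flow on a compact manifold are critical. Along the flow,

$$
\tfrac{d}{dt}(b_iu_i)=2(\nu(u)-\lambda_i)\,b_iu_i+2b_i^2 ,
$$

so $b_iu_i$ stays positive if it starts positive.

For the iteration, (2) and $\|x-h\|\le2$ give $\|Au-b\|\le2\|\Sigma\|$ on $\mathcal M$. Hence $|\nu(u)|\le2\|\Sigma\|/r$ and $\tau_t\le1/2$. Along a unit-speed geodesic $\ddot u=-u/r^2$, so

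$$
J''=2\dot u^\top A\dot u-2\nu(u)\le6\|\Sigma\|/r .
$$

Each step therefore decreases $J$ by at least $\frac58\eta\|\xi_t\|^2$. Thus $\xi_t\to0$, and accumulation points are critical.

With $\eta'=\eta\sin\tau/\tau\in(0,\eta]$, one step reads

$$
u_i^+=\big[\cos\tau-2\eta'(\lambda_i-\nu(u))\big]u_i+2\eta'b_i .
$$

The bracket is at least $7/8-3/4>0$, so positivity of $b_iu_i$ is again preserved.

In both cases, $b_ie_i>0$ implies $b_i\bar u_i\ge0$. If also $\lambda_i\le\nu$, then $b_i^2=(\lambda_i-\nu)b_i\bar u_i\le0$, a contradiction. ∎

#### A.1.2 Convergence up to the threshold

Put

$$
K=\kappa^*-1=\frac{2s}{\ell+r-s}.
$$

Rescale $\Sigma$, and the time or step size accordingly, so that $B=\Sigma-I$ satisfies $0\preceq B\preceq KI$. Then $B^2\preceq KB$ and $\lambda_1\ge1$.

From $\beta^2=\ell^2-(r-s)^2$ we get $K^2\beta^2/4+Ks(r-s)=s^2$. Consequently, for every real $m$,

$$
s^2+m^2-K\big(s(r-s)+m\beta\big)=(m-K\beta/2)^2\ge0.\tag{7}
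$$

Let $\bar u$ be an accumulation point with multiplier $\nu$. By compactness, it suffices to show that $\bar u$ is the unique global minimizer. If $\nu<\lambda_1$, this follows from (3). Suppose therefore that $\nu\ge\lambda_1\ge1$.

Let $b_-$ be the projection of $b$ onto the eigenvectors with $\lambda_i\le\nu$. Lemma 1 gives $e^\top b_-\le0$. Define $z\in d^\perp$ by

$$
z_i=\frac{\lambda_i-\nu}{\lambda_i-1}\,\bar u_i\quad\text{if }\lambda_i>\nu,\qquad z_i=0\quad\text{otherwise}.
$$

Then $\|z\|\le r$, $z\perp b_-$ and $(A-I)z=b-b_-$.

Set $\Delta=z-se+\beta d$ and $m=d^\top B\Delta$. By (2),

$$
\Pi B\Delta=Az-b-(z-se)=se-b_- .
$$

It follows that

$$
\|B\Delta\|^2=\|se-b_-\|^2+m^2\ge s^2+m^2,
$$

$$
\Delta^\top B\Delta=s\,e^\top z-s^2+s\,e^\top b_-+m\beta\le s(\|z\|-s)+m\beta .
$$

Now $B^2\preceq KB$ gives $s^2+m^2\le K\big(s(\|z\|-s)+m\beta\big)$. Comparing with (7) yields $\|z\|\ge r$.

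By the definition of $z$, this is possible only if $\nu=1$ and $\bar u_i=0$ whenever $\lambda_i\le1$. Hence $\nu=\lambda_1$ and $\bar u\perp\ker(A-\nu I)$. By (3), the global minimizers are the points of $\bar u+\ker(A-\nu I)$ with norm $r$. The only such point is $\bar u$. This proves (a).

#### A.1.3 Failure above the threshold

Let $w$ be the unit vector in the direction of $e+(x_0-h)/\ell$. It lies in $\operatorname{span}\{d,e\}$ and satisfies

$$
w^\top e=\frac{w^\top(x_0-h)}{\ell}=:c,\qquad c^2=\frac{\ell+r-s}{2\ell}=\frac{s}{\ell(\kappa^*-1)} .
$$

For $\kappa_0>\kappa^*$, take $\Sigma_0=I+(\kappa_0-1)ww^\top$. Write $y=e^\top u$, which takes every value in $[-r,r]$ because $p\ge3$. On $\mathcal M$ we have $\|x-h\|^2=r^2+s^2+\beta^2-2sy$ and $w^\top(x-h)=c(\ell+y-r)$. Completing the square,

$$
J=\text{const}+(\kappa_0-1)c^2(y-y^*)^2,\qquad y^*=r-\ell\,\frac{\kappa_0-\kappa^*}{\kappa_0-1}<r .
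$$

The Slerp point maximizes $y$, so it is critical. It is not optimal because $y^*<r$. Taking $\kappa_0=\kappa$ proves the first claim of (b).

For the second claim, choose $\kappa_0\in(\kappa^*,\kappa)$ close enough to $\kappa^*$ that $y^*=r\cos\phi^*$ with $\phi^*\in(0,\pi)$. Fix a unit vector $v\perp d,e$ and a number $y_1\in(y^*,r)$. Let $Z$ project onto $\{d,e,v\}^\perp$, put $\omega=e+\frac{s-y_1}{\beta}d$, and define

$$
\Sigma^{(\epsilon)}=\Sigma_0+(\kappa_0-1)Z+\epsilon(v\omega^\top+\omega v^\top).
$$

For small $\epsilon$, this matrix is positive definite with condition number below $\kappa$. Its damage is

$$
J=\text{const}+(\kappa_0-1)\big[c^2(y-y^*)^2+\|Zu\|^2\big]+2\epsilon\,(v^\top u)(y-y_1).
$$

By the symmetry $u\mapsto u-2Zu$, the circle $u=r(e\cos\phi+v\sin\phi)$ is invariant under the flow. At $\epsilon=0$, the restriction of $J$ to this circle has exactly four critical points, all nondegenerate: maxima at $0,\pi$ and minima at $\pm\phi^*$. The two minima are also nondegenerate on $\mathcal M$, since $(y,Zu)$ are local coordinates there. This configuration persists for small $\epsilon>0$.

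At $\phi=0$, the derivative of $J$ is $2\epsilon r(r-y_1)>0$. The flow therefore moves toward negative $\phi$ and converges to the minimum near $-\phi^*$. The value there exceeds the value at the other minimum by

$$
4\epsilon r\sin\phi^*\,(y_1-y^*)+O(\epsilon^2)>0 .
$$

Fix such an $\epsilon$. Under small perturbations of $\Sigma^{(\epsilon)}$, the nondegenerate minimum near $-\phi^*$ persists, remains nonglobal, and attracts a fixed neighborhood. By continuous dependence on a finite time interval, the perturbed trajectory still enters that neighborhood. This gives the required open set. ∎

### A.2 Proof of Theorem 2 (Global Convergence for Every Collateral Matrix)

Write $n=p-1$. Let $\mathcal E$ be the minimum of $z^\top Az-\lambda_1$ over unit vectors $z\in\operatorname{span}\{A^ig:0\le i\le2k\}$. We prove the theorem with

$$
\varepsilon_k=18(\sigma_{k+1}-\sigma_p)/k^2+2\mathcal E .
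$$

Fix $\sigma>\sigma_{k+1}-\sigma_p$. At the end we let $\sigma$ decrease to this value. By interlacing, at most $k$ eigenvalues of $A$ exceed $\lambda_1+\sigma$. Call them *outliers*, and put

$$
D(\lambda)=\prod_{\lambda_i>\lambda_1+\sigma}(\lambda_i-\lambda).
$$

This polynomial has degree at most $k$. It is positive and nonincreasing on $(-\infty,\lambda_1+\sigma]$.

#### A.2.1 A feasible comparison point

Let $u^*$ be a global minimizer with multiplier $\nu$. Put $B=A-\nu I\succeq0$, $\mu=\lambda_1-\nu$ and $L=\mu+\sigma$. The eigenvalues of $B$ that do not come from outliers lie in $[\mu,L]$.

There is a polynomial $P_0$ of degree at most $k$ with $P_0(0)=1$ such that $0\le P_0(x)\le1$ and $xP_0(x)\le3\sigma/k^2$ on $[\mu,L]$:

- If $\mu\le\sigma$, use the Fejér polynomial defined by $P_0(L\sin^2\theta)=\big(\sin k\theta/(k\sin\theta)\big)^2$. Then $xP_0(x)\le L/k^2\le2\sigma/k^2$.
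- If $\mu>\sigma$, use $P_0(x)=(1-x/L)^k$. Then $xP_0(x)\le L(\sigma/L)^k\le2^{1-k}\sigma\le3\sigma/k^2$.

Let $P(x)=P_0(x)D(x+\nu)/D(\nu)$. It has degree at most $2k$ and satisfies

$$
P(0)=1,\qquad 0\preceq P(B)\preceq I,\qquad BP(B)\preceq(3\sigma/k^2)I .
$$

Set $\hat u=(I-P(B))u^*$. Since $Bu^*=b$, this is a polynomial in $A$ of degree at most $2k-1$ applied to $b=sAe-\beta a$. Hence $\hat u\in\mathcal K_{2k}$, and $\|\hat u\|\le r$.

Let $z$ attain $\mathcal E$. The equation $\|\hat u+\tau z\|^2=r^2$ has real roots with product $\|\hat u\|^2-r^2$. The root of smaller absolute value satisfies

$$
\tau^2\le r^2-\|\hat u\|^2\le\min\{r^2,\ 2u^{*\top}P(B)u^*\}.
$$

Because $B\succeq\mu I$ and $B$ commutes with $P(B)$, we also have $\mu\tau^2\le2u^{*\top}BP(B)u^*$. Applying (3) to the feasible point $\hat u+\tau z\in\mathcal K_{2k}$ gives

$$
\begin{aligned}
J(x_{2k})-J^*&\le2u^{*\top}BP(B)^2u^*+2\tau^2(\mu+\mathcal E)\\
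&\le6u^{*\top}BP(B)u^*+2r^2\mathcal E\ \le\ r^2\big(18\sigma/k^2+2\mathcal E\big).
\end{aligned}
$$

Letting $\sigma$ decrease proves $J(x_{2k})-J^*\le r^2\varepsilon_k$.

#### A.2.2 The random direction

Let $\Lambda=\log(k^2\sqrt n)$. We claim that

$$
\mathbb E\,\mathcal E\le\sigma(\Lambda^2+4)/k^2.\tag{8}
$$

The vector $D(A)g$ shows that $\mathcal E\le\sigma$ almost surely. We may therefore assume that $y=\Lambda/k<1$.

Let $C_k$ be the Chebyshev polynomial of degree $k$, and set

$$
Q(\lambda)=C_k\!\left(1+2y^2-\frac{2(\lambda-\lambda_1)}{\sigma}\right)\frac{D(\lambda)}{D(\lambda_1)} .
$$

Then $Q$ vanishes at the outliers, and $|Q|\le1$ on $[\lambda_1+\sigma y^2,\lambda_1+\sigma]$. Also,

$$
Q(\lambda_1)\ge\tfrac12(1+2y)^k\ge\tfrac12e^{ky}=\tfrac12k^2\sqrt n .
$$

Writing $g$ in an eigenbasis of $A$ and testing with $Q(A)g$, we get

$$
\mathcal E\le\sigma y^2+\sigma\min\left\{1,\ \frac{\sum_{i\ge2}g_i^2}{Q(\lambda_1)^2g_1^2}\right\}.
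$$

The standard Gaussian density is below $1/2$, so $\mathbb E\min\{1,t^2/g_1^2\}\le2t$ for $t\ge0$. The expectation of the minimum above is thus at most $2\sqrt n/Q(\lambda_1)\le4/k^2$. This proves (8).

#### A.2.3 The two rates

From (8),

$$
\mathbb E\,\varepsilon_k\le(\sigma_{k+1}-\sigma_p)(26+2\Lambda^2)/k^2 .
$$

Since $\Lambda\le\frac52\log p$ and $p\ge3$, this gives (5).

For (6), use $\sigma_{k+1}\le\|\Sigma\|_qk^{-1/q}$. If $n<k^{2q+1}$, then $\Lambda\le(q+\frac52)\log k\le\frac72q\log k$, and (6) follows. Otherwise, test with $g/\|g\|$ and apply Hölder's inequality:

$$
\mathbb E\,\mathcal E\le\frac{\operatorname{tr}A}{n}\le\|\Sigma\|_q\,n^{-1/q}\le\|\Sigma\|_q\,k^{-2-1/q}.
$$

In this case $\mathbb E\,\varepsilon_k\le20\|\Sigma\|_qk^{-2-1/q}$.

Finally, (5) with $k=p-1$ gives $\varepsilon_{p-1}=0$ almost surely. ∎

### A.3 Proof of Theorem 3 (Matching Lower Bound)

Throughout, $C$ denotes an absolute constant that may change from line to line. For a Euclidean space $E$ of dimension $N$ and an integer $f\ge N$, let $W(E,f)$ be the law of $\sum_{i=1}^fg_ig_i^\top$, where the $g_i$ are independent standard Gaussian vectors in $E$. We use three standard facts.

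- **(F1)** $S\sim W(\mathbb R^N,f)$ has density proportional to $(\det S)^{(f-N-1)/2}e^{-\operatorname{tr}S/2}$. If $f>N+1$, then $\mathbb E\,S^{-1}=I/(f-N-1)$ (Muirhead, 1982, §3.2).
- **(F2)** Split off the first coordinate of $S$. Then $S_{11}-S_{12}S_{22}^{-1}S_{21}\sim\chi^2_{f-N+1}$ is independent of $(S_{21},S_{22})$. Moreover, $S_{22}\sim W(\mathbb R^{N-1},f)$, and $S_{21}\sim N(0,S_{22})$ given $S_{22}$ (Muirhead, 1982, Theorem 3.2.10).
- **(F3)** The singular values of an $f\times N$ standard Gaussian matrix lie in $[\sqrt f-\sqrt N-t,\ \sqrt f+\sqrt N+t]$ with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001, Theorem II.13).

#### A.3.1 One query to an inverse Wishart matrix

**Lemma 2.** *Let $N\ge2$ and $S\sim W(E,f)$. Let $z\in E$ have norm $\rho>0$, and put $y=S^{-1}z$.*

*(a) The vector $y$ has the law of $(z+\rho g/\sqrt\zeta)/\xi$. Here $\xi\sim\chi^2_{f-N+1}$, $\zeta\sim\chi^2_{f-N+2}$ and the standard Gaussian vector $g\in E\cap z^\perp$ are independent.*

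*(b) On $\{z^\top y>0\}$, the density of $y$ is*

$$
c_{N,f}\,(z^\top y)^{(f-N+1)/2}\,\|y\|^{-f-1}\exp\!\left(-\frac{\rho^2}{2z^\top y}\right),
$$

*where $c_{N,f}$ does not depend on $z$.*

*(c) Given $y$, the compression of $S^{-1}$ to $E\cap y^\perp$ is the inverse of a $W(E\cap y^\perp,f+1)$ matrix.*

*Proof.* First let $\rho=1$, and take $z$ as the first basis vector. Put $\xi=S_{11}-S_{12}S_{22}^{-1}S_{21}$ and $t=-S_{22}^{-1}S_{21}$. Then $y=(1,t)/\xi$. By (F1) and (F2), the pair $(t,S_{22})$ is independent of $\xi$ and has density proportional to

$$
(\det S_{22})^{(f-N+1)/2}\exp\!\big(-\tfrac12\operatorname{tr}[(I+tt^\top)S_{22}]\big).
$$

Given $t$, the matrix $S_{22}$ is therefore Wishart with $f+1$ degrees of freedom and covariance $(I+tt^\top)^{-1}$. Integrating it out, $t$ has density proportional to $(1+\|t\|^2)^{-(f+1)/2}$. This is the density of $g/\sqrt\zeta$, which proves (a).

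The substitution $y=(1,t)/\xi$ has $dy=\xi^{-N-1}d\xi\,dt$ and $1+\|t\|^2=\xi^2\|y\|^2$. This gives (b).

For (c), let $R=\binom{-t^\top}{I}$. Its range is $y^\perp$, and $R^\top R=I+tt^\top$. Given $y$, the matrix

$$
S'=S-\xi zz^\top=RS_{22}R^\top
$$

is Wishart with $f+1$ degrees of freedom and covariance $R(R^\top R)^{-1}R^\top$, which is the projector onto $y^\perp$. For $w\perp y$ we have $S'S^{-1}w=w-\xi z\,(y^\top w)=w$. This proves (c).

For general $\rho$, multiply $z$ and $y$ by $\rho$. In (b), the resulting power of $\rho$ outside the exponential is $-N-(f-N+1)+(f+1)=0$. ∎

#### A.3.2 A moment bound on the sphere

**Lemma 3.** *Let $v$ have density proportional to $\exp(v^\top Kv/2)$ on the unit sphere of a $D$-dimensional space. Suppose that $K\succeq0$, that $\operatorname{rank}K<k$, and that $D'=D-k-2>0$. For every unit vector $z$ in this space,*

$$
\mathbb E\,\frac{(z^\top v)^2}{1-(z^\top v)^2}\le\frac{(\|K\|+k-D')_+}{D'}+\sqrt{\frac{k}{D'}} .
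$$

*Proof.* Let $w$ be the projection of $v$ onto a $k$-dimensional subspace containing $z$ and the range of $K$. On the unit ball of that subspace, $w$ has density

$$
\pi(w)\propto(1-\|w\|^2)^{D'/2}e^{w^\top Kw/2}.
$$

Put $R=\|w\|^2/(1-\|w\|^2)$. Its mean $\bar R$ is finite and bounds the expectation in the statement.

The vector field $w\pi(w)$ vanishes on the boundary, so its divergence integrates to zero. Together with Jensen's inequality, this gives

$$
D'\bar R=k+\mathbb E\,w^\top Kw\le k+\|K\|\,\mathbb E\frac{R}{1+R}\le k+\|K\|\frac{\bar R}{1+\bar R}.
$$

Hence $D'\bar R^2\le k+(\|K\|+k-D')\bar R$. Solving this quadratic inequality proves the lemma. ∎

#### A.3.3 The kernel stays hidden

**Proposition 1.** *Let $T$ be sufficiently large and $n=\lceil48T^2/\log T\rceil$. Draw $v$ uniformly from the unit sphere of $\mathbb R^n$, and then draw $S\sim W(v^\perp,n+T)$. Let $M$ equal $S^{-1}$ on $v^\perp$, with $Mv=0$. If a deterministic algorithm makes $T$ adaptive products with $M$ and returns $\hat z$ with $\|\hat z\|\le1$, then*

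$$
\mathbb E(\hat z^\top v)^2\le CT^{-1/8}.
$$

*Proof.* **Step 1: normalizing the queries.** For queries $z_1,z_2,\dots$, let $H_j=\{Mz_1,\dots,Mz_j\}^\perp$, and let $P_j$ project onto $H_j$. Note that $v\in H_j$.

We may assume inductively that $z_{j+1}$ is a unit vector in $H_j$. Indeed, the matrix $(z_i^\top Mz_l)_{i,l\le j}$ is then diagonal. Its diagonal is almost surely positive, because the posterior in Step 2 has no atoms and so $z_i\ne\pm v$. Therefore

$$
\mathbb R^n=\operatorname{span}\{z_1,\dots,z_j\}\oplus H_j ,
$$

and $M$ is already known on the first summand.

Put $y_{j+1}=P_jMz_{j+1}$. The full answer $Mz_{j+1}$ is orthogonal to $z_1,\dots,z_j$, so it is determined by $y_{j+1}$ and the past. Also, $H_{j+1}=H_j\cap y_{j+1}^\perp$. Let $\mathcal F_j$ denote the transcript of the first $j$ queries.

Let $z_{T+1}\in H_T$ be a unit vector parallel to $P_T\hat z$, chosen arbitrarily if that projection is zero. For $i\le T+1$, define

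$$
c_i=z_i^\top v,\qquad \bar z_i=z_i-c_iv,\qquad \rho_i=\sqrt{1-c_i^2},\qquad R_i=c_i^2/\rho_i^2 .
$$

Then $(\hat z^\top v)^2\le R_{T+1}$.

**Step 2: the exact posterior.** We prove two statements by induction on $j$.

1. Given $\mathcal F_j$ and $v$, the compression of $M$ to $H_j\cap v^\perp$ is the inverse of a $W(H_j\cap v^\perp,\,n+T+j)$ matrix.
2. Given $\mathcal F_j$, the vector $v$ has density proportional to $\exp(v^\top K_jv/2)$ on the unit sphere of $H_j$, where
$$
K_j=\sum_{i\le j}\frac{P_jz_iz_i^\top P_j}{z_i^\top y_i}.
$$

Both hold for $j=0$. The vector $y_{j+1}$ is the compression in statement 1 applied to $\bar z_{j+1}$. Lemma 2(c) therefore gives statement 1 at $j+1$.

For statement 2, use the following reference measure on pairs $(v,y)$: the vector $v$ is uniform on the sphere of $H_j$, and $y$ carries Lebesgue measure on $H_j\cap v^\perp$. In polar coordinates, this is the product of a measure on $\|y\|$ and the uniform law on orthonormal pairs $(v,y/\|y\|)$. Under it, the conditional law of $v$ given $y$ is uniform on the sphere of $H_j\cap y^\perp$.

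For $y\perp v$ we have $\bar z_{j+1}^\top y=z_{j+1}^\top y$. Thus the only factor in Lemma 2(b) that depends on $v$ is

$$
\exp\!\left(\frac{(z_{j+1}^\top v)^2}{2z_{j+1}^\top y}\right).
$$

Bayes' rule gives statement 2 at $j+1$.

**Step 3: bounding $K_j$.** By statement 1 and Lemma 2(a), the joint law of $v$ and the transcript can be generated sequentially by

$$
y_i=\big(\bar z_i+\rho_ig_i/\sqrt{\zeta_i}\big)/\xi_i,\qquad \xi_i\sim\chi^2_{T+2i},\quad\zeta_i\sim\chi^2_{T+2i+1}.
$$

Here $g_i$ is the projection of $\tilde g_i\sim N(0,I_n)$ onto $H_{i-1}\cap\{v,z_i\}^\perp$. The variables $v$, $\xi_i$, $\zeta_i$, $\tilde g_i$ ($i\le T$) are mutually independent. In particular, $\xi_i$ is independent of $R_i$.

We have $z_i^\top y_i=\rho_i^2/\xi_i$. For $i\le j$, the identity $P_jy_i=0$ gives $P_j\bar z_i=-\rho_iP_jg_i/\sqrt{\zeta_i}$. Hence

$$
\frac{P_jz_i}{\sqrt{z_i^\top y_i}}=\frac{\sqrt{\xi_i}\,c_i}{\rho_i}\,v-\sqrt{\frac{\xi_i}{\zeta_i}}\,P_jg_i .
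$$

Every $P_jg_i$ is orthogonal to $v$. With $G=[g_1,\dots,g_T]$ and $\theta=\max\{1,\max_i\xi_i/\zeta_i\}$, it follows that

$$
\|K_j\|\le\sum_{i\le j}\xi_iR_i+\theta\|G\|^2.\tag{9}
$$

We next bound the last term. Let $\tilde G=[\tilde g_1,\dots,\tilde g_T]$. Given the past, $\tilde g_i-g_i$ is centered and independent of $g_i$, and it is never used afterwards. Therefore

$$
\mathbb E\big[\tilde G\mid v,(\xi_i,\zeta_i,g_i)_{i\le T}\big]=G .
$$

By the conditional Jensen inequality and the independence of $\theta$ and $\tilde G$,

$$
\mathbb E(\theta\|G\|^2-n)_+\le\mathbb E(\theta\|\tilde G\|^2-n)_+\le\mathbb E(\|\tilde G\|^2-n)_++\mathbb E(\theta-1)\,\mathbb E\|\tilde G\|^2 .
$$

Fact (F3) gives $\mathbb E(\|\tilde G\|^2-n)_+\le C\sqrt{nT}$ and $\mathbb E\|\tilde G\|^2\le Cn$. Chi-squared moments give

$$
\mathbb E(\xi_i/\zeta_i-1)^4\le\big(\mathbb E(\xi_i-\zeta_i)^8\;\mathbb E\,\zeta_i^{-8}\big)^{1/2}\le CT^{-2}.
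$$

Summing over $i$ and taking fourth roots yields $\mathbb E(\theta-1)\le CT^{-1/4}$. Since $n\ge T^{3/2}$,

$$
\mathbb E(\theta\|G\|^2-n)_+\le CnT^{-1/4}.\tag{10}
$$

**Step 4: growth of the overlap.** For $0\le j\le T$, apply Lemma 3 conditionally on $\mathcal F_j$, with $D=n-j$ and $k=j+1$. For large $T$ we have $D'=n-2j-3\ge n/2$, so

$$
\mathbb E\,R_{j+1}\le\frac2n\,\mathbb E\big(\|K_j\|-n+3T+4\big)_++\sqrt{\frac{2(T+1)}{n}} .
$$

Insert (9) and (10), and use $\mathbb E\,\xi_iR_i=(T+2i)\,\mathbb E\,R_i\le3T\,\mathbb E\,R_i$. This gives

$$
\mathbb E\,R_{j+1}\le CT^{-1/4}+\frac{6T}{n}\sum_{i\le j}\mathbb E\,R_i .
$$

By induction,

$$
\mathbb E\,R_{T+1}\le CT^{-1/4}(1+6T/n)^T\le CT^{-1/4}e^{6T^2/n}\le CT^{-1/8}.\qquad∎
$$

#### A.3.4 From the hidden kernel to steering

Identify $\{d,e\}^\perp$ with $\mathbb R^n$, where $n=p-2$. Draw $(v,M)$ as in Proposition 1, and extend $M$ by zero on $\operatorname{span}\{d,e\}$. Put $\omega=e+(s/\beta)d$ and

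$$
\Sigma=\frac{T^{2-1/q}}{37n}\left(M+\frac{\omega\omega^\top}{9n}\right).
$$

For $x=\alpha d+u$ we have $\omega^\top(x-h)=e^\top u$. Hence

$$
J(x)=\frac{T^{2-1/q}}{37n}\left(u^\top Mu+\frac{(e^\top u)^2}{9n}\right).\tag{11}
$$

In particular, $J^*=0$, attained at $u=rv$.

By (F1), $\mathbb E\operatorname{tr}M=(n-1)/T$. Moreover, $\sqrt{n+T}-\sqrt{n-1}\ge T/(3\sqrt n)$, which tends to infinity with $T$. Apply Markov's inequality, and (F3) with $t=T/(6\sqrt n)$. With probability at least $35/36-o(1)$,

$$
\operatorname{tr}M\le\frac{36n}{T},\qquad\|M\|\le\frac{36n}{T^2},\qquad M\succeq\frac{I_n-vv^\top}{9n}.\tag{12}
$$

On this event,

$$
\|M\|_q\le(\operatorname{tr}M)^{1/q}\|M\|^{1-1/q}\le36\,n\,T^{1/q-2}.
$$

For large $T$ we also have $\|\omega\|^2/(9n)\le(1+T)/(9n)\le n/T^2$. Therefore $\|\Sigma\|_q\le1$ on the event (12).

We may assume that the algorithm stops after $T$ products and returns a feasible point $\hat x=\alpha d+\hat u$ on every input. A product with $\Sigma$ can be simulated by one product with $M$. For each value of the random seed, apply Proposition 1 to the projection of $\hat u/r$ onto $\mathbb R^n$. Markov's inequality gives

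$$
\Pr\big[(v^\top\hat u)^2>r^2/2\big]\le CT^{-1/8}.
$$

Thus, for $T\ge T_0$, both (12) and $(v^\top\hat u)^2\le r^2/2$ hold with probability at least $3/4$. When they do, (11) gives

$$
J(\hat x)\ge\frac{T^{2-1/q}}{333\,n^2}\big(r^2-(v^\top\hat u)^2\big)\ge\frac{r^2T^{2-1/q}}{666\,n^2}\ge c\,r^2\,\frac{\log^2T}{T^{2+1/q}} .
$$

By averaging over $(v,M)$, some fixed $\Sigma$ with $\|\Sigma\|_q\le1$ and $J^*=0$ makes this inequality hold with probability at least $1/2$ over the algorithm's randomness. ∎
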